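\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[linesnumbered,noend,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\As}{\mathscr{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Positive reachable realizations and their\\ worst-case order via non-negative lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines, up to a polynomial factor, the worst-case cost of making a single-input positive system reachable without losing positivity or changing its transfer function. Reachability is meant in the linear sense, and the order is allowed to grow. We prove that every discrete-time positive system with $n\geq2$ states and $m$ inputs has a positive reachable realization of order at most $m\,n^c g(n)$, where $c$ is an absolute constant and $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ is Landau's function. Conversely, for some single-input single-output systems with $n$ states, every such realization has order at least $g(n)$. In continuous time, with an arbitrary Metzler matrix, $m\,n^c$ states suffice. In both constructions the original state is recovered through a non-negative matrix.
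\end{abstract}

\section{Introduction}
Linear systems with non-negative states, inputs and outputs describe compartmental networks, populations and Markov chains \cite{farina}. For these systems even the removal of unreachable states is delicate, since passing to a basis of the reachable space need not preserve signs. Cortese, Grigoletto, Ticozzi and Ferrante \cite{cortese} characterized the systems for which the removal can be done by a projector with non-negative factors. When their condition fails they project onto a larger space, and the resulting positive model retains unreachable states. They point out that the existence of a positive reachable realization is open in general.

In this work we ask how far their result can be extended if one insists on positivity, exactness and reachability, but does not prescribe the order. We show that a positive reachable realization {\em always} exists. For discrete-time systems with $n$ states and one input, its least order lies in the worst case between $g(n)$ and $n^cg(n)$, where $g(n)$ is the largest order of a permutation of $n$ objects. Hence no extension of \cite{cortese} to all positive systems can return reachable models of polynomial order, whatever maps it uses. In continuous time, polynomial order is always attainable.

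Related questions have been studied from several sides. Positive realizations can be built from invariant polyhedral cones \cite{ohta,tutorial}, but need not then be reachable. Deciding whether a positive realization exists within a given order is $\exists\Rb$-complete \cite{liu}. Realizations in Markov form are reachable, but cannot be positive if there are two positive poles \cite{taghavian}. For scalar continuous-time systems, reachable realizations correspond to the simple phase-type representations of \cite{ocinneide}. There, chain-shaped representations with no increase in order are known for triangular \cite{cumani} and symmetric \cite{he} generators, and chains of feedback Erlang blocks represent every phase-type distribution \cite{mocanu}. For general systems we know of no earlier bound, in either time domain, that depends only on the numbers of states and inputs.

Our construction borrows the first-order chains of \cite{cumani,he}, the feedback blocks of \cite{mocanu}, and a decomposition of matrix powers modelled on Nachtigall's max-plus expansion \cite{nachtigall}. The lower bound uses the disjoint cycles that make Landau's function appear in the determinization of unary automata \cite{chrobak}. Most of the work is in the upper bound, which must hold however close the eigenvalues are to one another or to roots of unity.

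Section \ref{sec:comp} develops the necessary estimates for non-negative matrices, and Section \ref{sec:lift} uses them to construct a reachable lift. Section \ref{sec:real} states the realization problem and proves the upper and lower bounds.

\subsection{Notation}
Inequalities between matrices are entrywise, $\rho(\cdot)$ is the spectral radius, and $e_i$ is a standard basis vector. A pair $(A,B)$ of order $n$ is {\em reachable} if $\Rc=\mathrm{Im}[B\;AB\,\cdots\,A^{n-1}B]$ equals $\Rb^n$. Landau's function $g(n)$ is the largest least common multiple of positive integers with sum at most $n$; it satisfies $\ln g(n)\sim\sqrt{n\ln n}$ \cite{landau}.

Throughout, $n\geq2$ and $d=2n$. The parameters $\kappa,K_0,G$ are powers of $n$ with sufficiently large absolute integer exponents, fixed in this order, and
\[K=K_0^6,\qquad L=G^2.\]
Constants in $O(\cdot)$ are absolute and independent of these exponents. We write
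\[S=\{w\in\mathbb C:\ |1-w|\leq\kappa(1-|w|)\}.\]
This set is convex, is closed under taking powers, and contains $[0,1]$ and the disc $|w|\leq1-2/\kappa$.

\section{Components of non-negative matrices}\label{sec:comp}

\subsection{Preliminaries}
Besides Perron--Frobenius theory, we use two classical results.

\begin{theorem}[\cite{dmitriev,kellogg}]
Every eigenvalue $w$ of a non-negative matrix of order at most $n$ and spectral radius at most $1$ satisfies $1-\re w\geq\sin(\pi/n)\,|1-w|$.
\end{theorem}
Since $1-|w|^2=2(1-\re w)-|1-w|^2$ and $\sin(\pi/n)\geq2/n$, such an eigenvalue satisfies
\begin{equation}\label{eq:wedge}
|1-w|\leq1/n\ \Longrightarrow\ w\in S.
\end{equation}

The second result combines Jensen's formula with \cite[\S3.9, Lemma $\alpha$]{titchmarsh}.
\begin{theorem}\label{thm:jensen}
Let $\Phi$ be analytic on $|\zeta-\zeta_0|\leq R$, with $\Phi(\zeta_0)\neq0$ and $|\Phi|\leq e^a|\Phi(\zeta_0)|$ there, where $a\geq1$. Then $\Phi$ has $O(a)$ zeros $\zeta_i$ in $|\zeta-\zeta_0|\leq R/2$, and on $|\zeta-\zeta_0|\leq R/4$
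\[\Phi'(\zeta)/\Phi(\zeta)=\textstyle\sum_i(\zeta-\zeta_i)^{-1}+O(a/R).\]
\end{theorem}

A {\em class} of $A\geq0$ is an irreducible diagonal block of its Frobenius form. If it has spectral radius $\rho>0$, a diagonal similarity and division by $\rho$ turn it into a row-stochastic matrix $Q$, its {\em normalization}. For states of the class, $[Q^t]_{ii}=\rho^{-t}[A^t]_{ii}$.

\begin{remark}\label{rem:rec}
Let $Q$ have stationary distribution $\pi$, with $\pi_i\geq1/a$ for an integer $a$. Then for every integer $u\geq1$ there is $1\leq j<2a$ with $[Q^{ju}]_{ii}\geq1/(2a)$. This is Khintchine's recurrence argument. The number $Y$ of visits of the stationary chain to $i$ at times $u,2u,\dots,2au$ has mean $2a\pi_i\geq2$, so
\[2a\pi_i\leq\mathbb E[Y(Y-1)]\leq(2a)^2\pi_i\max_{1\leq j<2a}[Q^{ju}]_{ii}.\]
\end{remark}

\subsection{Removing exact and approximate periods}
We first find a power of $A$ that has no persistent oscillations, even approximate ones.

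\begin{proposition}\label{prop:peel}
Let $A\in\Rb^{n\times n}$ be non-negative. There are sets $\{1,\dots,n\}=V_1\supsetneq\dots\supsetneq V_{s+1}$ and a positive integer $D\leq g(n)$ with the following properties. Let $A_k$ be $A$ with the rows and columns outside $V_k$ set to zero, and let $\rho_k=\rho(A_k)$. Then $\rho_{s+1}=0$, while for $k\leq s$ we have $\rho_k>0$ and:
\begin{enumerate}
\item for every $i\in V_k\setminus V_{k+1}$ and $u\geq1$ there is $1\leq j<4n^3$ with $[A_k^{ju}]_{ii}\geq\rho_k^{ju}/(4n^3)$;
\item $(\lambda/\rho_k)^D\in S$ for every eigenvalue $\lambda$ of $A_k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose $\rho_k>0$, and let $Q$ be the normalization of a class of $A_k$ with spectral radius $\rho_k$. Choose $v$ with $\pi_v\geq1/n$ and, by Remark \ref{rem:rec}, $1\leq t<2n$ with $[Q^t]_{vv}\geq1/(2n)$. For $0\leq a\leq t$ choose $i_a$ with
\[[Q^a]_{vi_a}[Q^{t-a}]_{i_av}\geq\eta:=1/(2n^2).\]
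Both factors are at least $\eta$, and $i_0=i_t=v$. Remove the states $i_a$ from $V_k$ to obtain $V_{k+1}$. Each has stationary probability at least $\eta/n$, so Remark \ref{rem:rec} gives point 1.

At the first repetition $i_a=i_{a'}$, $a<a'$, put $\ell_k=a'-a$. Then $\ell_k\leq|V_k\setminus V_{k+1}|$ and $[Q^{t-\ell_k}]_{vv}\geq\eta^2$. Writing $t_k=t$ and passing through $v$, we obtain for every removed state $i$
\begin{equation}\label{eq:returns}
[A_k^u]_{ii}\geq\eta^3\rho_k^u,\qquad u\in\{2t_k,\,2t_k-\ell_k\}.
\end{equation}
Let $D$ be the least common multiple of the $\ell_k$. Since $\sum_k\ell_k\leq n$, we have $D\leq g(n)$.

For point 2, let $\lambda\neq0$ be an eigenvalue of a class of $A_k$ with spectral radius $\rho\leq\rho_k$, and now let $Q$ be the normalization of this class. It suffices to show $w^D\in S$ for $w=\lambda/\rho$, and we may assume $|w|>1-2/\kappa$. Let $Qf=wf$ with $\max_i|f_i|=|f_{i_*}|=1$.

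Let $k'>k$ be the first index with $\rho_{k'}<(1-1/n)\rho$. The restriction $Q'$ of $Q$ to $V_{k'}$ satisfies $\sum_t[Q'^t]_{ii}\leq\sum_t\rho(Q')^t\leq n$. Thus the chain started at $i_*$ leaves $V_{k'}$ in expected time at most $n^2$. By Markov's inequality there are $i\notin V_{k'}$ and $a\leq2n^2$ with $[Q^a]_{i_*i}\geq1/(6n^3)$. From
\[|w|^a\leq1-[Q^a]_{i_*i}(1-|f_i|)\]
we get $1-|f_i|=O(n^5/\kappa)$.

The state $i$ was removed at a stage $j$ with $k\leq j<k'$. For $u\in\{2t_j,2t_j-\ell_j\}$, \eqref{eq:returns} gives $p:=[Q^u]_{ii}\geq\eta^3(1-1/n)^{4n}\geq\eta^3/256$. The $i$-th row of $Q^uf=w^uf$ gives $|w^u-p|\,|f_i|\leq1-p$. Therefore
\begin{align*}
p|1-w^u|^2&=|w^u-p|^2-(1-p)^2+(1-p)(1-|w|^{2u})\\
&\leq O(n^5/\kappa).
\end{align*}
For large $\kappa$, both powers $w^u$ are within $1/(4n)$ of $1$, so $|1-w^{\ell_j}|\leq1/n$. Applying \eqref{eq:wedge} to $Q^{\ell_j}$ gives $w^{\ell_j}\in S$, hence $w^D\in S$.
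\end{proof}

\begin{remark}\label{rem:metzler}
Let $A$ be Metzler and $\alpha$ large. For each principal submatrix of $A+\alpha I$, the ratio of any eigenvalue to the spectral radius is within $1/n$ of $1$. By \eqref{eq:wedge}, Proposition \ref{prop:peel} then holds for $A+\alpha I$ with $D=1$.
\end{remark}

Fix sets $V_k$ and an integer $D$ as in Proposition \ref{prop:peel}. Put $M=A^D$ and
\[H_k(t)=A_k^{Dt}-A_{k+1}^{Dt},\qquad k\leq s,\ t\geq0,\]
where $A_k^0$ is the identity on $V_k$. An entry $h(t)$ of $H_k(t)$ is called a {\em component of level} $r=\rho_k^D$. There are at most $n^3$ components. We write $\hat h(z)=\sum_{t\geq0}h(t)z^{-t-1}$.

Let $\gamma(\lambda)=\min\{r\geq0:\lambda\in rS\}$ be the gauge of $S$. It satisfies $|\lambda|\leq\gamma(\lambda)\leq2|\lambda|$, is $2$-Lipschitz, and fixes positive numbers. Let $\Lambda$ consist of the non-zero eigenvalues $\lambda$ of all the $A_k^D$, together with the numbers $\gamma(\lambda)$. Thus $|\Lambda|\leq2n^2$. All positive elements of $\Lambda$ are called {\em levels}.

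Let $\As$ be the real algebra of functions analytic near $\Lambda\cup\{0\}$ with $\varphi(\bar z)=\overline{\varphi(z)}$, modulo those vanishing to order $d$ at each of these points. For a self-conjugate $E\subseteq\Lambda$, the function $\one_E$ equals $1$ near $E$ and $0$ near the other points. Let $\pair{\varphi}{h}$ be the sum of the residues of $\varphi\hat h$, so that $\pair{z^t}{h}=h(t)$. For $\varphi\in\As$, the matrix $\varphi(M)$ is a real polynomial in $M$. Since $A_{s+1}$ is nilpotent,
\begin{equation}\label{eq:calculus}
\varphi(M)=\textstyle\sum_k\pair{\varphi}{H_k}\quad\text{if $\varphi$ vanishes near $0$.}
\end{equation}

\begin{proposition}\label{prop:comp}
Let $h$ be a component of level $r$.
\begin{enumerate}
\item It is non-negative and satisfies a linear recurrence of order $d$ with characteristic roots in $rS\cap(\Lambda\cup\{0\})$.
\item For all $t\geq0$ and $u\geq1$ there is $1\leq j\leq\kappa$ with $h(t+ju)\geq r^{ju}h(t)/\kappa$.
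\end{enumerate}
Moreover, if $\varphi$ vanishes near $0$ and pairs non-negatively with all components of level at most $r'$, then so does $z\varphi$.
\end{proposition}
\begin{proof}
The number $h(t)$ is the total weight of the walks of length $Dt$, with given endpoints, that stay in $V_k$ and visit $V_k\setminus V_{k+1}$. Point 1 follows from this, the Cayley--Hamilton theorem and Proposition \ref{prop:peel}.

For point 2, group the walks by the first state $i$ of $V_k\setminus V_{k+1}$ that they visit. Some group has weight at least $h(t)/n$. Insert at that first visit the closed walks of length $juD$ supplied by Proposition \ref{prop:peel}. This operation is injective, and $\kappa\geq4n^4$.

Finally, $H_k(t+1)=A_k^DH_k(t)+H_k(1)A_{k+1}^{Dt}$ gives
\[\pair{z\varphi}{H_k}=A_k^D\pair{\varphi}{H_k}+H_k(1)\textstyle\sum_{j>k}\pair{\varphi}{H_j},\]
and the numbers $\rho_k$ are non-increasing.
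\end{proof}

\subsection{Estimates for a component}
For a component of level $r$, we measure its size near time $t$ by
\[W_t=r^{t+1}\,\hat h(r+r/t)/t.\]

\begin{proposition}\label{prop:crude}
Let $t'\geq t\geq4d$ be integers. Let $E$ be a set of non-zero poles of $\hat h$ such that each $\lambda\in E$ is at distance at least $2|\lambda|/t'$ from the poles outside $E$. For $f$ analytic on the discs $|z-\lambda|\leq|\lambda|/t'$, $\lambda\in E$,
\[|\pair{z^tf\one_E}{h}|\leq n^{O(n)}\Big(\frac{t'}t\Big)^{d}W_t\,\max_{\lambda,z}\Big(\frac{|\lambda|}r\Big)^{t/2}|f(z)|,\]
where $\lambda$ ranges over $E$ and $z$ over the disc about $\lambda$.
\end{proposition}
\begin{proof}
Rescale so that $r=1$, and let $R=1+1/t$. Since $h\geq0$, we have $|\hat h|\leq tW_t$ on $|z|\geq R$. For $|z|<R$, multiply $\hat h$ by the Blaschke product of its poles $\lambda'$ and use the maximum principle:
\begin{align*}
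|\hat h(z)|&\leq tW_t\prod_{\lambda'}\frac{|R^2-\overline{\lambda'}z|}{R|z-\lambda'|}\\
&\leq tW_t\prod_{\lambda'}\Big(1+\frac{2(R-|z|)}{|z-\lambda'|}\Big).
\end{align*}
Integrate over the boundary of the union of the discs. The arcs about $\lambda$ have total length at most $2\pi/t$ and stay at distance at least $|\lambda|/(2t')$ from every pole. Put $\xi=t\ln(1/|\lambda|)\geq t(1-|\lambda|)$. On these arcs
\[|z^t\hat h(z)|\leq tW_t\,(t'/t)^d(9+4\xi)^d\,e^{1-\xi+d\xi/t}.\]
The claim follows from $d/t\leq1/4$ and $(9+4\xi)^de^{-\xi/4}\leq n^{O(n)}$.
\end{proof}

For the lower estimate we need two definitions. A set $E\subseteq\Lambda$ is {\em $t$-isolated} if
\[U(E,t)=\textstyle\bigcup_{\lambda\in E}\{z:|z-\lambda|\leq K|\lambda|/t\}\]
contains no point of $\Lambda\setminus E$. A function $f$, analytic on $U$ and commuting with conjugation, has {\em rate at most $a$ at $r$ on $U$} if $f(r)>0$ and
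\[|f(z)/f(r)-1|\leq e^{a|z/r-1|}-1,\qquad z\in U.\]
Rates add under multiplication. If $f$ has rate at most $t/K$ at $r$ on $U(E,t)$, then for $\lambda\in E\cap rS$ and $|z-\lambda|\leq|\lambda|/t$ the definition of $S$ gives
\begin{equation}\label{eq:damp}
(|\lambda|/r)^{t/2}|f(z)|\leq2f(r)\,e^{-t|1-\lambda/r|/(4\kappa)}.
\end{equation}

\begin{proposition}\label{prop:good}
For every integer $T\geq K^2$ there is an integer $t\in[T,2T]$ with the following property. Let $h$ be any component, $r$ its level, and $E\ni r$ a self-conjugate $t$-isolated set. If $f$ has rate at most $t/K$ at $r$ on $U(E,t)$, then
\[\pair{z^tf\one_E}{h}\geq K^{-O(n)}f(r)W_t.\]
\end{proposition}
An integer $t\geq K^2$ with this property is called a {\em good time}.
\begin{proof}
Consider a non-zero component, rescaled so that $r=1$, and let $W=\max_{T\leq t\leq2T}W_t$.

{\em Step 1: an inequality of Tur\'an type} (cf.\ \cite{turan}). Let $I\subseteq[T,2T]$ be a set of $du$ consecutive integers starting at $a$. Along a progression of step $u$, the sequence $h$ satisfies a recurrence of order $d$ with roots in the closed unit disc. By Newton's interpolation formula, the remainder of $z^j$ modulo its characteristic polynomial has coefficients of total modulus at most $\sum_{i<d}\binom ji2^i\leq(2j+1)^d$. Hence
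\[h(k)\leq(1+2k/u)^d\max_Ih,\qquad k\geq a.\]
For $k<a$, Proposition \ref{prop:comp} with step $a$ gives $h(k)\leq\kappa h(k')$ for some $k'\in[a,k+2\kappa T]$. Since $W\leq T^{-1}\sum_kh(k)e^{-k/(4T)}$, we conclude that
\begin{equation}\label{eq:turan}
W\leq(\kappa T/u)^{O(n)}\max_Ih.
\end{equation}

{\em Step 2: the poles near $1$.} There are at most $d$ poles, so for some $\varrho\in[K_0/T,2K_0/T]$ none satisfies $\varrho<|\lambda-1|<\varrho+2/T$. Call a non-zero pole {\em inner} if $|\lambda-1|\leq\varrho$ and {\em outer} otherwise. The function $\Phi(\zeta)=\pair{z^\zeta\one_{\rm inner}}{h}$ is entire and real on the real axis. Proposition \ref{prop:crude} gives
\begin{align*}
|\Phi(\zeta)|&\leq e^{O(K_0)}W&&\text{for }|\zeta|\leq10T,\\
|h(k)-\Phi(k)|&\leq n^{O(n)}e^{-K_0/(2\kappa)}W&&\text{for }T\leq k\leq2T.
\end{align*}
As $K_0$ is much larger than $\kappa n\ln K_0$, \eqref{eq:turan} shows that every subinterval of $[T,2T]$ of length $T/K_0^4$ contains a point at which
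\begin{equation}\label{eq:notsmall}
\Phi\geq K_0^{-O(n)}W.
\end{equation}

{\em Step 3: the choice of $t$.} Apply Theorem \ref{thm:jensen} about such a point, with radius $8T$. Over all components this produces $O(n^3K_0)$ zeros. Choose an integer $t\in[T,2T]$ at distance at least $2T/K_0^2$ from all of them and from $T$ and $2T$.

For each component we then have $|\Phi'/\Phi|\leq K_0^4/T$ on $|\zeta-t|\leq T/K_0^2$. Thus on $|\zeta-t|\leq T/K_0^4$ the function $\Phi$ has no zero and $|\Phi|\leq e|\Phi(t)|$. It follows that \eqref{eq:notsmall} holds at $t$. With $y=K_0^5/T$, Cauchy's estimates give
\begin{equation}\label{eq:deriv}
|\Phi^{(j)}(t)|\leq y^j\,\Phi(t)
\end{equation}
for $j<d$. The function $\Phi$ solves a differential equation of order $d$ with constant coefficients, whose characteristic roots have modulus $O(K_0/T)\leq y/(2d)$. Since $(1+\frac1{2d})^d-1<1$, induction extends \eqref{eq:deriv} to all $j$.

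{\em Step 4: the pairing.} Normalize $f(1)=1$. By isolation, $E$ contains all inner poles. For $|v|\leq2y$, the point $e^v$ lies in $U(E,t)$ and $|f(e^v)-1|\leq1/4$. Hence $f(e^v)=1+\sum_{j\geq1}f_jv^j$ with $|f_j|\leq(2y)^{-j}/4$, and
\[\pair{z^tf\one_{\rm inner}}{h}=\Phi(t)+\textstyle\sum_{j\geq1}f_j\Phi^{(j)}(t)\geq\frac34\Phi(t).\]
By Proposition \ref{prop:crude} and \eqref{eq:damp}, the outer poles in $E$ contribute at most $n^{O(n)}e^{-K_0/(4\kappa)}W\leq\Phi(t)/4$ in modulus. The claim now follows from \eqref{eq:notsmall}.
\end{proof}

\section{Non-negative reachable lifts}\label{sec:lift}

\begin{definition}[Lift]
A non-negative lift of $A$ of order $N$ consists of non-negative $F\in\Rb^{N\times N}$ and $b\in\Rb^N$, and non-negative matrices $X_1,\dots,X_N$ that are real polynomials in $A$, such that
\[AX_j=\textstyle\sum_iF_{ij}X_i,\qquad I=\sum_ib_iX_i.\]
It is reachable if $(F,b)$ is reachable.
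\end{definition}

We construct such a lift for $M$ in two stages. The first produces a reachable non-negative pair $(F,b)$ and functions that have the right sign on most components. The second corrects the remaining signs by a change of basis.

\subsection{Splitting the spectrum}
A {\em model} of $\psi\in\As$ is a triple $(\varphi,F,b)$, where $\varphi$ is a row vector with entries in $\As$, such that $z\varphi=\varphi F$ and $\psi=\varphi b$. The entries of $\varphi$ are its {\em states}. The zero function has the empty model. We use three constructions.

{\em Step.} If $(\varphi',F',b')$ is a model of $(z-\mu)\psi$, then
\[\Big([\psi\ \ \varphi'],\ \begin{bmatrix}\mu&0\\b'&F'\end{bmatrix},\ e_1\Big)\]
is a model of $\psi$. It is reachable if the first one is.

{\em Split.} The direct sum of models of $\psi^+$ and $\psi^-$ is a model of $\psi^++\psi^-$. It is reachable if both are and their spectra are disjoint.

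{\em Block.} A block is a non-negative upper Hessenberg matrix $F\in\Rb^{N\times N}$ with unit subdiagonal. Let $p=[p_0\,\cdots\,p_{N-1}]$ list the characteristic polynomials of its leading principal submatrices, with $p_0=1$, and let $\chi$ be that of $F$. Then
\begin{equation}\label{eq:hess}
zp=pF+\chi e_N^T.
\end{equation}
If $\chi\psi=0$, then $(\psi p,F,e_1)$ is a reachable model of $\psi$. All roots of the $p_j$ have modulus at most $\rho(F)$.

\begin{proposition}\label{prop:block}
Let $\lambda\notin[0,\infty)$, $r\geq|\lambda|$, and let $\nu\geq4$ be an integer. Then $\lambda$ is an eigenvalue of a block of order at most $\nu^2$ and spectral radius less than $|\lambda|+7|\lambda-r|/\nu$. The eigenvalues other than $\lambda,\bar\lambda$ can be made to avoid any given finite set.
\end{proposition}
\begin{proof}
By Dirichlet's principle, $|\arg\lambda^j|\leq2\pi/\nu$ for some $1\leq j\leq\nu$. If $\lambda^j>0$, take the cyclic block with $\chi=z^j-\lambda^j$. Otherwise write $\lambda^j=\mu+ae^{\pm2\pi\mathrm i/\nu}$ with $\mu\geq0$ and $a>0$. Take the matrix of multiplication by $z$ modulo $(z^j-\mu)^\nu-a^\nu$ in the basis $z^k(z^j-\mu)^l$, $k<j$, $l<\nu$. Its spectral radius is $(\mu+a)^{1/j}$, and
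\begin{align*}
\mu+a&=\re\lambda^j+|\im\lambda^j|\tan(\pi/\nu)\\
&\leq|\lambda|^j\big(1+4|\arg\lambda|/\nu\big)^j.
\end{align*}
Since $|\lambda||\arg\lambda|\leq\frac\pi2|\lambda-r|$, the required bound holds strictly.

In both cases the block is irreducible. By \eqref{eq:hess}, $p(\lambda)$ is a left eigenvector, so it annihilates the right Perron vector $v>0$. Adding a small multiple of $v$ to the last column thus makes that column strictly positive and keeps $\lambda$ an eigenvalue. Further small changes of the last column replace $\chi$ by any nearby monic real polynomial, which lets us move the other roots.
\end{proof}

A {\em cluster} is a non-empty self-conjugate set $E\subseteq\Lambda$ with $\gamma(E)\subseteq E$, whose levels are consecutive among those of $\Lambda$. Its {\em top} $r$ is its largest level, so $E\subset rS$. Its {\em radius} is $\eps=\max_{\lambda\in E}|\lambda/r-1|$. A component whose level is below all levels of $E$ has no pole in $E$.

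\begin{proposition}\label{prop:split}
Let $E$ be a cluster with top $r$ and radius $\eps>0$, and put $\delta=\eps/\kappa^3$. There are a partition $E=E^+\cup E^-$ into non-empty self-conjugate sets at distance at least $\delta r$, and a positive $\sigma\geq r-\eps r$, such that $E^+$ is a cluster with all levels at least $\sigma+2\delta r$, and one of the following holds:
\begin{enumerate}
\item $E^-$ is a cluster with top at most $\sigma-\delta r$;
\item $E^-$ contains no level, and $\chi\one_{E^-}=0$ for a block of order $\kappa^{O(1)}$ and spectral radius at most $\sigma-\delta r$. Its eigenvalues outside $E^-$ can avoid any given finite set.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose some level of $E$ is at most $r-\eps r/(8\kappa)$. Then two consecutive levels differ by at least $\eps r/(8\kappa|\Lambda|)\geq4\delta r$. Let $\sigma$ be their midpoint and $E^-=\{\lambda\in E:\gamma(\lambda)<\sigma\}$. Since $\gamma$ is $2$-Lipschitz, case 1 holds.

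Otherwise, $[\eps/2,\eps]$ contains an open interval of length $\eps/(2|\Lambda|)$ free of the numbers $|\lambda/r-1|$, $\lambda\in E$. Let $E^-$ consist of the points beyond this gap. It contains no level, and $E\subset rS$ gives $|\lambda|\leq r-\eps r/(2\kappa)$ on $E^-$. For each $\lambda\in E^-$ take $d$ blocks from Proposition \ref{prop:block} with $\nu=56\kappa$, and join all of them in series. The resulting block has spectral radius at most $r-3\eps r/(8\kappa)$. Case 2 holds with $\sigma=r-\eps r/(4\kappa)$.
\end{proof}

\subsection{A reachable model of polynomial order}
We build a model of the constant $1$ recursively. The function that remains to be modelled on a branch has the form $\psi=P\one_E$, with $P$ a monic real polynomial. Each branch carries an integer {\em clock} $\tau$, and $P$ will behave like a multiple of $z^\tau$ near each level of $E$.

Choose a good time $\tau_0\in[L^2,2L^2]$ and begin with $\tau_0$ steps with $\mu=0$. This leaves $z^{\tau_0}=z^{\tau_0}\one_\Lambda$, with clock $\tau_0$. If $\Lambda$ is empty we are done. Otherwise we apply Algorithm \ref{alg:tree}, which uses two further notions.

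A {\em phase} for a cluster with top $r$ moves the clock from $\tau$ to a good time $\tau'\geq2\tau$ in $L$ steps. Their durations $\Delta$ are integers that differ by at most one and sum to $\tau'-\tau$. A step of duration $\Delta$ adds $\Delta$ to the clock and uses $\mu=r(1-1/\Delta')$, for some $\Delta'\in[\Delta,\Delta+1]$. With $x=z/r-1$, it multiplies $\psi$ by a positive multiple of $1+\Delta'x$. Note that
\begin{equation}\label{eq:dur}
\tau'/(4L)\leq\Delta\leq\Delta'\leq3\tau'/L.
\end{equation}

For a component $h$ with level in $E$, let $a_i=\pair{\psi x^i}{h}$. The function $u\mapsto\max_{i<d}|a_i|u^i$, $u>0$, consists of at most $d$ monomial pieces. The {\em breakpoints} of $\psi$ are the points where the piece changes for some such $h$. There are at most $dn^3$ of them.

\begin{algorithm}[ht]
\caption{Model of $P\one_E$}\label{alg:tree}
\KwIn{$P$, a cluster $E$ with top $r$ and radius $\eps$, and a good time $\tau$}
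Record the breakpoints of $P\one_E$\;
\While{$\tau\eps<G$}{
Let $\beta\in(0,\infty]$ be the minimum of $1/(2d\eps)$ and the recorded breakpoints $\geq\tau/L^2$\;
\uIf{this is the first pass, or $\beta<L\tau$}{run a {\em short} phase, with $\tau'\in[2\tau,4\tau]$\;}
\uElseIf{$\beta<\infty$}{run a {\em long} phase, with $\tau'\in[\beta/200,\beta/50]$\;}
\Else{take $d$ {\em final} steps with $\mu=r$, and stop\;}
}
Split into $P\one_{E^+}$ and $P\one_{E^-}$ by Proposition \ref{prop:split}\;
On $E^+$, take one {\em separating} step with $\mu\in[\sigma,\sigma+\delta r]$, keep the clock, and recurse\;
On $E^-$, recurse in case 1 and use the block in case 2\;
\end{algorithm}

The good times needed for the phases exist by Proposition \ref{prop:good}. Final steps occur only when $E=\{r\}$, and they leave the zero function. Every phase satisfies $\eps\tau'\leq4G$, and every split satisfies
\begin{equation}\label{eq:gap}
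\delta\tau\geq G/\kappa^3.
\end{equation}
We choose the parameters of phase steps and separating steps, and the extra eigenvalues of blocks, outside $\Lambda$ and different from all those chosen before.

\begin{proposition}\label{prop:size}
The resulting model of $1$ is reachable and has order polynomial in $n$. It satisfies $F,b\geq0$ and $\rho(F)\leq\rho(M)$.
\end{proposition}
\begin{proof}
The two sides of each split have disjoint spectra, which gives reachability. Non-negativity is clear. No eigenvalue exceeds the largest level $\rho(M)$ in modulus.

There are fewer than $|\Lambda|$ splits. Within one call, take any pass after the first with $\beta$ finite. After at most one phase $\tau\geq\beta/L$. Each phase at least doubles the clock, so after $O(\ln L)$ more phases $\tau>L^2\beta$, unless the loop has ended. If $\beta$ was a breakpoint, it is never considered again. If $\beta=1/(2d\eps)$, the loop has ended. Thus each call runs $O(n^4\ln L)$ phases.
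\end{proof}

\begin{proposition}\label{prop:signs}
Every state $P\one_E$ created by a step of Algorithm \ref{alg:tree} pairs non-negatively with each component whose level is in $E$. At a split with clock $\tau$, the function $f=P/z^\tau$ has rate at most $\tau/K$ on $U(E,\tau)$ at each level of $E$, and
\begin{equation}\label{eq:main}
\pair{P\one_{E^+}}{h}\geq K^{-O(n)}f(r_h)W_\tau
\end{equation}
for each component $h$ with level $r_h\in E^+$.
\end{proposition}
\begin{proof}
First consider a moment, with clock $\tau$, that is not strictly inside a long phase or the final steps. Let $t\in[\tau/4,\tau]$. Every point of $\Lambda\setminus E$ was separated from $E$ at an earlier split, so $E$ is $t$-isolated by \eqref{eq:gap}. We bound the rate of $f=P/z^\tau$ on $U(E,t)$ at a level $r_*\in E$.

A separating step contributes the factor $z-\mu$. Its rate is at most $r_*/(r_*-\mu)\leq1/\delta\leq\kappa^3\tau/G$, where $\delta$ belongs to that split.

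A step in a phase ending at $\tau'$ contributes a multiple of $(1+\Delta'x)/(1+x)^\Delta$, in the variable $x$ of that phase. Since $t\geq\tau'/16$, the set $U(E,t)$ lies in the disc $|x|\leq5G/\tau'$. By \eqref{eq:dur}, the logarithmic derivative on this disc is
\[\frac{\Delta'-\Delta+\Delta'(1-\Delta)x}{(1+\Delta'x)(1+x)}=O(\Delta G/L).\]
This also bounds the rate. The total rate is therefore at most
\[\tau\big(|\Lambda|\kappa^3/G+O(G/L)\big)\leq\tau/(4K)\leq t/K.\]

Take $t$ good. By Proposition \ref{prop:good}, $z^tf\one_E$ pairs non-negatively with the components whose level is in $E$. It pairs to zero with those of lower level. By Proposition \ref{prop:comp} we may multiply it by $z^{\tau-t}$, which gives the claim for $P\one_E$. At a split, $\tau$ itself is good and $E^+$ is $\tau$-isolated, so Proposition \ref{prop:good} gives \eqref{eq:main}.

Now consider a long phase from $\tau$ to $\tau'$. Let $\psi$ be the function at the start of the current call, and $a_i=\pair{\psi x^i}{h}$. At the start of the phase and throughout it, the current function is a positive multiple of $\psi q$, where
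\[q=\textstyle\prod(1+\Delta'x)=\sum_ic_ix^i\]
runs over the steps of this call so far. The preceding phase supplies $L\geq d$ factors with $\Delta'\geq\tau/(4L)$, so $ic_i\geq c_{i-1}\tau/(4L)$ for $i\leq d$. Also $c_i\leq c_1c_{i-1}$ and $c_1\leq2\tau'$. Hence
\[c_i\geq\frac{10\tau}{L^2}\,c_{i-1}\ \ (1\leq i\leq d),\qquad c_i\leq\frac\beta{10}\,c_{i-1}\ \ (i\geq1).\]
A single index $k<d$ attains $\max_{i<d}|a_i|u^i$ on all of $[\tau/L^2,\beta]$. The $a_i$ satisfy a recurrence of order $d$ with roots of modulus at most $\eps\leq1/(2d\beta)$, so $|a_i|\beta^i\leq|a_k|\beta^k$ also for $i\geq d$. Using the left endpoint for $i<k$ and the right one for $i>k$, we get
\[c_i|a_i|\leq10^{-|i-k|}c_k|a_k|.\]
Thus $\pair{\psi q}{h}=\sum_ic_ia_i$ has the sign of $a_k$ throughout. It is non-negative at the start of the phase, so it remains non-negative.

If $\beta=\infty$, the same argument with arbitrarily large finite $\beta$ gives $\pair{\psi q(1+\Delta x)^j}{h}\geq0$ for all $\Delta>0$ and $j\leq d$. Dividing by $\Delta^j$ and letting $\Delta\to\infty$ covers the final steps.
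\end{proof}

\subsection{Restoring non-negativity}
A state on the $E^-$ side of a split may still pair negatively with a component whose level is in $E^+$. These terms are small compared with \eqref{eq:main}.

\begin{proposition}\label{prop:dom}
At any split, let $(\varphi^-,F^-,b^-)$ be the model of $P\one_{E^-}$. There is a vector $\theta\geq0$ such that
\begin{equation}\label{eq:theta}
\theta^TF^-\leq\sigma\theta^T,\qquad\theta^Tb^-=1/2,
\end{equation}
and, for all $j$ and all components $h$ with level in $E^+$,
\begin{equation}\label{eq:dom}
|\pair{\varphi^-_j}{h}|\leq\theta_j\pair{P\one_{E^+}}{h}.
\end{equation}
\end{proposition}
\begin{proof}
Let $r,\eps,\delta,\tau$ belong to this split. Each state has the form $\varphi^-_j=Pp_j\one_{E_j}$, where $p_j$ is monic with roots of modulus less than $\sigma$. Let $k_j\leq|\Lambda|$ count the splits on the path to state $j$, starting with this one, and put $\theta_j=2^{-k_j}p_j(\sigma)>0$. Evaluate the identities defining steps and blocks at $z=\sigma$. Each split passes half of the weight to each side, and the terms dropped at the ends of branches are positive. This gives \eqref{eq:theta}.

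Let $\tau_j\geq\tau$ be the clock of the split that created $E_j$. By \eqref{eq:gap}, $E_j$ is $\tau_j$-isolated. We claim that for $\lambda\in E_j$ and $|z-\lambda|\leq|\lambda|/\tau_j$,
\begin{equation}\label{eq:pj}
|p_j(z)|\leq e^{\kappa^{O(1)}}(5L\tau/\tau_j)^d\,p_j(\sigma).
\end{equation}
We compare the two sides root by root.

Let $\zeta$ be a root coming from a block or a separating step. If it comes from the present split, then $|z-\sigma|\leq3\eps r$ and $|\sigma-\zeta|\geq\delta r$. If it comes from a later split with data $r',\eps',\delta'$, then $r'<\sigma$ and
\[|z-\sigma|\leq\sigma-r'+2\eps'r',\qquad|\sigma-\zeta|\geq\sigma-r'+\delta'r'.\]
In both cases $|z-\zeta|\leq(1+3\kappa^3)|\sigma-\zeta|$. There are $\kappa^{O(1)}$ such roots.

Every other root is the parameter $\mu$ of a phase step or final step, for a cluster that contains $\lambda$ and has top $r'\leq\sigma-\delta r$. For a phase step, $x=\lambda/r'-1$ satisfies $\re x\leq-|x|/\kappa$ and $\Delta'|x|\leq12G/L\leq2/\kappa$. Thus $|1+\Delta'x|\leq1$, that is, $|\lambda-\mu|\leq r'-\mu$. The last inequality is trivial for a final step. Since $\delta r\geq r'/\tau$,
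\[\frac{|z-\mu|}{\sigma-\mu}\leq\frac{r'-\mu+r'/\tau_j}{r'-\mu+r'/\tau}\leq1.\]
If $\tau_j>\tau$, the path contains a phase ending at $\tau_j$. For each of its $L\geq d$ steps, \eqref{eq:dur} also bounds this ratio by $5L\tau/\tau_j$. This proves \eqref{eq:pj}.

Now let $h$ have level $r_h\in E^+$. Apply Proposition \ref{prop:crude} to the poles of $\hat h$ in $E_j$, with $t=\tau$, $t'=\tau_j$ and the function $fp_j$, where $f=P/z^\tau$. These poles satisfy $|1-\lambda/r_h|\geq\delta$. The powers of $\tau_j/\tau$ cancel, and \eqref{eq:damp}, \eqref{eq:gap} and \eqref{eq:pj} give
\[|\pair{\varphi^-_j}{h}|\leq e^{\kappa^{O(1)}}L^{O(n)}e^{-G/(4\kappa^4)}p_j(\sigma)f(r_h)W_\tau.\]
By \eqref{eq:main}, the right side of \eqref{eq:dom} is at least $2^{-|\Lambda|}K^{-O(n)}p_j(\sigma)f(r_h)W_\tau$. Since $L=G^2$, \eqref{eq:dom} holds once $G$ is a large enough power of $n$.
\end{proof}

\begin{theorem}\label{thm:lift}
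There is an absolute constant $c$ such that every non-negative $A\in\Rb^{n\times n}$, $n\geq2$, has a reachable non-negative lift with $\rho(F)\leq\rho(A)$ and order at most $n^cD\leq n^cg(n)$. Here $D$ is any integer as in Proposition \ref{prop:peel}.
\end{theorem}
\begin{proof}
We show by induction that each model $(\varphi,F,b)$ of a function $P\one_E$ in Algorithm \ref{alg:tree} admits an invertible $Y\geq0$ such that $Y^{-1}FY\geq0$, $Y^{-1}b\geq0$, and the entries of $\varphi Y$ pair non-negatively with all components whose level is in $E$.

For a block, $E$ has no levels and $Y=I$. For a step, take $Y=1\oplus Y'$, with $Y'$ from the induction, and use Proposition \ref{prop:signs}.

For a split, first change basis on the two sides by the matrices $Y^\pm$ from the induction. Since $Y^-\geq0$, \eqref{eq:theta} and \eqref{eq:dom} remain valid with $\theta^T$ replaced by $\theta^TY^-$. We keep the same symbols for the transformed objects. The $E^+$ side begins with the separating step, so
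\[b^+=e_1,\qquad\varphi^+_1=P\one_{E^+},\qquad F^+e_1\geq\sigma e_1.\]
Change basis once more, by $\left[\begin{smallmatrix}I&e_1\theta^T\\0&I\end{smallmatrix}\right]$. The pair becomes
\[\begin{bmatrix}F^+&F^+e_1\theta^T-e_1\theta^TF^-\\0&F^-\end{bmatrix},\qquad\begin{bmatrix}e_1/2\\b^-\end{bmatrix},\]
which is non-negative by \eqref{eq:theta}. The states become $\varphi^+_i$ and $\varphi^-_j+\theta_jP\one_{E^+}$. They have the required signs for levels in $E^+$ by the induction and \eqref{eq:dom}. Components with level in $E^-$ have no pole in $E^+$, so they pair to zero with $\varphi^+$ and their other pairings are unchanged. This completes the induction.

At the root, $E=\Lambda$ contains all levels. By \eqref{eq:calculus}, every transformed state evaluates at $M$ to a non-negative matrix. So do the initial states $1,z,\dots,z^{\tau_0-1}$. Similarity preserves reachability and spectrum, so Proposition \ref{prop:size} gives a reachable non-negative lift $(F,b,X_j)$ of $M$ of order at most $n^c$.

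Finally, the matrices $A^aX_j$, $0\leq a<D$, form a lift of $A$. Its matrix $\tilde F$ sends group $a$ to group $a+1$ by the identity, and group $D-1$ to group $0$ by $F$. Its vector $\tilde b$ is $b$ placed in group $0$. Then $\tilde F^{tD+a}\tilde b$ is $F^tb$ placed in group $a$, so this lift is reachable. Moreover $\rho(\tilde F)^D=\rho(F)\leq\rho(A)^D$.
\end{proof}

\section{Positive reachable realizations}\label{sec:real}
Consider a system $\Sigma=(A,B,C)$ with $n$ states and $m$ inputs:
\[x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k).\]
It is positive if $A,B,C\geq0$. Its continuous-time counterpart is positive if $A$ is Metzler and $B,C\geq0$. Two systems are {\em equivalent} if they have the same Markov parameters $CA^kB$, $k\geq0$.

\begin{problem}[Positive reachable realization]\label{prob}
Given a positive system $\Sigma$, find an equivalent system that is positive and reachable, with order as small as possible.
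\end{problem}

\begin{example}
Let $A$ be the direct sum of the cyclic permutation matrices of orders $2$ and $3$, and let $B=C^T=e_1+e_3$. The Markov parameters repeat the values $2,0,1,1,1,0$. The system has five states and $\dim\Rc=4$. A cycle of length six, with input vector $e_1$ and these values as output weights, is an equivalent positive reachable system. Theorem \ref{thm:lower} will show that it is optimal. Thus, to get rid of one unreachable direction, the order must {\em increase}.
\end{example}

\begin{theorem}\label{thm:upper}
Every discrete-time positive system with $n\geq2$ states and $m$ inputs is equivalent to a positive reachable system $(A',B',C')$ of order at most $m\,n^cg(n)$. In continuous time the order can be taken at most $m\,n^c$. In both cases there is $J\geq0$ with
\[AJ=JA',\quad B=JB',\quad C'=CJ,\quad\mathrm{Im}(J)=\Rc,\]
and $A'$ is asymptotically stable if $A$ is.
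\end{theorem}
\begin{proof}
Take the lift of Theorem \ref{thm:lift} and set
\[A'=F\otimes I_m,\quad B'=b\otimes I_m,\quad J=[X_1B\ \cdots\ X_NB],\]
with $C'=CJ$. These matrices are non-negative and $(A',B')$ is reachable. The lift identities give $AJ=JA'$ and $B=JB'$. Hence $A^kB=JA'^kB'$, which proves equivalence and $\Rc\subseteq\mathrm{Im}(J)$. The reverse inclusion holds because each $X_j$ is a polynomial in $A$.

In continuous time, lift $A+\alpha I$ with $D=1$, as Remark \ref{rem:metzler} allows, and replace $F$ by $F-\alpha I$. In both cases stability follows from the bound on $\rho(F)$.
\end{proof}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
In discrete time, the following hold.
\begin{enumerate}
\item For every $n$ there is a single-input single-output positive system with $n$ states for which every equivalent positive reachable system has order at least $g(n)$.
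\item If $k=\lceil\log_2m\rceil<n/2$, there is a positive system with $n$ states, $m$ inputs and $C=I_n$ for which this order is at least $m\,g(n-2k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Choose positive integers $q_i$ with sum $n$ and least common multiple $g(n)$. Let $A$ be the direct sum of cycles of these lengths, and let $B=C^T$ mark one state of each cycle. The transfer function is $\sum_iz^{q_i-1}/(z^{q_i}-1)$. Each summand has positive residues, so every $q_i$-th root of unity is a pole.

Take an equivalent positive reachable system $(A',B',C')$ and delete the states that have no path to the output. They do not influence the others, so the system stays positive, reachable and equivalent. Every state now lies on a path from the input to the output. Since
\[[C'A'^a]_i\,[A'^t]_{ij}\,[A'^{a'}B']_j\leq CA^{a+t+a'}B\leq n,\]
the powers of $A'$ are bounded. Thus $\rho(A')=1$ and the eigenvalue $1$ is semisimple. Reachability from one input makes its geometric multiplicity one, so it is simple.

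Exactly one class of $A'$ therefore has spectral radius $1$, and it carries all poles on the unit circle. By Perron--Frobenius theory its period is a multiple of every $q_i$. The class has at least as many states as its period.

2) Let $A$ be the direct sum of $I_{2k}$ and of cycles with total length $n-2k$ and least common multiple $g(n-2k)$. Divide the coordinates into groups: the cycles, and $k$ pairs. Let the columns of $B$ be $m$ distinct zero-one vectors that have a single $1$ in each group and agree on the cycles. The columns of the matrices $A^tB$ then include $m\,g(n-2k)$ distinct vectors with a single $1$ in each group.

Every vector of $\Rc$ has the same sum on all groups. For an equivalent positive reachable system, $C'A'^tB'=A^tB$ and reachability imply that the columns of $C'$ lie in $\Rc$. Each of our zero-one vectors is a non-negative combination of these non-negative columns. A non-zero column used in this combination is supported within that vector and has equal group sums, so it is a multiple of that vector. Hence $C'$ has at least $m\,g(n-2k)$ columns.
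\end{proof}

\begin{corollary}
Let $N(n,m)$ be the largest optimal order in Problem \ref{prob} over discrete-time positive systems with $n\geq2$ states and $m$ inputs. Then
\[g(n)\leq N(n,1)\leq n^cg(n).\]
If $n\to\infty$ and $\ln m=o(n)$, then
\[N(n,m)=m\,e^{(1+o(1))\sqrt{n\ln n}}.\]
\end{corollary}

\begin{remark}
Exact periodicity is not needed for the lower bound. In point 2 with $m=1$, take a strictly positive $v$ with equal group sums, and add $\eta v$ to $B$ and to every column of $A$. The reachable space still consists of vectors with equal group sums. If fewer than $g(n)$ states sufficed along a sequence $\eta\downarrow0$, we could normalize the non-zero columns of $C'$ and pass to a limit, contradicting the last paragraph of the proof. So $g(n)$ states can be necessary even for strictly positive $A$ and $B$, with $C=I_n$.
\end{remark}

\subsection{Comparison of the results: projections versus lifts}
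When the condition of \cite{cortese} holds, a non-negative $J$ with image $\Rc$ can be chosen to have a non-negative left inverse, and the order drops to $\dim\Rc$. Theorem \ref{thm:upper} keeps the non-negative $J$ with image $\Rc$, gives up the left inverse, and needs no condition. Robustness to perturbations of $A$ is no longer guaranteed. The lift depends only on $A$, however, so it serves for all non-negative $B$ and $C$.

The theorem also limits the loss in the invariant-cone method \cite{ohta,tutorial}. The columns of $J$ generate an invariant cone in $\Rc$. Its image modulo the unobservable subspace is an invariant cone for a minimal realization, which contains the input vectors and gives non-negative outputs. In continuous time, a transfer matrix with $m$ inputs and a positive realization of order $n\geq2$ therefore always admits such a cone with at most $m\,n^c$ generators.

\section{Conclusion}
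We have shown that: (i) every positive system has an equivalent positive reachable realization; (ii) for one input in discrete time, its worst-case order is Landau's function up to a polynomial factor; (iii) in continuous time, polynomial order suffices. By transposition, the same statements hold for observable realizations, with outputs in place of inputs.

These results concern existence and order. They do not decide when a positive reachable realization of a prescribed order exists, and we claim no bound on the running time of the construction. The exponent $c$ has not been optimized. It remains to determine the polynomial factor in discrete time and the true exponent in continuous time.

\end{document}
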